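# Degree-Constrained Flows with Non-Uniform Capacities and Multiple Sinks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow is *d-furcated* if every node forwards it on at most $d$ arcs. Donovan, Shepherd, Vetta and Wilfong proved that, with one sink and uniform node capacities, the congestion gap between $d$-furcated and fractional flows is $1+\frac1{d-1}$ for $d\ge2$. They asked about non-uniform capacities and about multiple sinks. We determine the gap in both settings.

Consider directed networks in which no node has more than $\rho$ times the capacity of another node, or an arc, reachable from it. For $d\ge 2$, $\rho\ge1$ and $q$ sinks, with $d$ outgoing arcs allowed per sink, the gap is exactly $1+\frac{q\rho}{d-1}$. In particular, the bound $1+\frac1{d-1}$ holds in every single-sink network whose capacities never decrease along a path, however widely they vary. For one sink and $\rho<1$ the gap is exactly $\frac d{d-\rho}$, even when $d=1$.

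The upper bounds come from a polynomial time rounding algorithm. For $d\ge2$, it makes any acyclic single-sink flow $d$-furcated, and it adds to each node and each arc at most $\frac1{d-1}$ times the largest original node load upstream of it. We also show that, with unrestricted capacities and fixed $d\ge2$, minimum congestion has no constant factor approximation unless P=NP.

**Keywords:** network flows, bifurcated flows, confluent flows, congestion, approximation algorithms

## 1. INTRODUCTION

We study bounded degree routing in a directed network $G=(V,A)$ without loops or parallel arcs. There is a sink $t$, which has no outgoing arcs, and every other node $v$ has a *demand* $r_v\ge0$. A *flow* is a function $f:A\to\mathbb R_{\ge 0}$ such that, for all $v\neq t$,
$$f(v):=r_v+\sum_{(u,v)\in A}f(u,v)=\sum_{(v,w)\in A}f(v,w).$$
An *element* is an arc or a non-sink node, and $f(z)$ is the *load* of the element $z$. Each element has a capacity $c(z)>0$, and arc capacities may be infinite. The *congestion* of $f$ is $\max_z f(z)/c(z)$. A flow is *d-furcated* if at most $d$ arcs out of each node have positive load. It is called *confluent* when $d=1$ and *bifurcated* when $d=2$.

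These flows model routers that store at most $d$ next hops for each destination. The same application suggests the model for several sinks $t_1,\dots,t_q$. Each sink $t_j$ has its own demands and its own flow $f_j$, which does not enter the other sinks. The load of $z$ is $\sum_j f_j(z)$, and the routing is $d$-furcated if every $f_j$ is.

We measure non-uniformity by how far capacities can fall along a path. An element $z\ne u$ is *downstream* of a node $u$, and $u$ is *upstream* of $z$, if $z$ lies on a directed path starting at $u$. A network has *drop at most $\rho$* if $c(u)\le\rho\, c(z)$ whenever $z$ is downstream of $u$. Three examples are:

- *Uniform networks.* All nodes have the same capacity and arcs are uncapacitated. The drop is at most 1.
- *Monotone networks.* Arcs are uncapacitated and $c(u)\le c(v)$ for every arc $(u,v)$ between non-sink nodes. The drop is at most 1, although the range of capacities is unbounded.
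- *Networks with all finite capacities in $[1,\rho]$.* The drop is at most $\rho$.

### 1.1 Our Results and Previous Work

Consider the ratio of the least congestion of a $d$-furcated routing to the least congestion of an unrestricted, or *fractional*, routing. The *congestion gap* $\gamma(d,\rho,q)$ is the supremum of this ratio over all instances with $q$ sinks and drop at most $\rho$.

Uniform single-sink networks are well understood. Chen, Rajaraman and Sundaram [3] began the study of confluent flows in such networks, and Chen et al. [2] showed that the gap on $n$ nodes is $\Theta(\log n)$. Donovan, Shepherd, Vetta and Wilfong [6] proved that the gap is exactly $1+\frac1{d-1}$ for $d\ge2$. They listed non-uniform capacities and multiple sinks as open problems.

Later work on capacities has concentrated on confluent flows. Shepherd and Vetta [10] proved polynomial hardness for maximising the routed demand. Shepherd, Vetta and Wilfong [11] identified monotone networks as a key special case, and gave a polylogarithmic approximation for confluent congestion in them. We know of no earlier constant bound for bifurcated flows in monotone networks.

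We prove that
$$\gamma(d,\rho,q)=1+\frac{q\rho}{d-1}\qquad(d\ge2,\ \rho\ge1,\ q\ge1),$$
$$\gamma(d,\rho,1)=\frac{d}{d-\rho}\qquad(d\ge1,\ 0<\rho<1).$$
The upper bounds (Theorem 4.7) are achieved in polynomial time, and the lower bounds (Theorem 5.1) use only node capacities.

Taking $\rho=q=1$ extends the main theorem of [6] from uniform to monotone networks with no loss in the constant. For node capacities in $[1,\rho]$, applying [6] to each sink gives congestion $q\rho+\frac{q\rho}{d-1}$. We replace the leading term $q\rho$ by 1, so the gap tends to one as $d$ grows.

The upper bounds follow from a rounding theorem that does not mention capacities (Theorem 4.5). For $d\ge2$, it turns any acyclic single-sink flow $f$ into a $d$-furcated flow $g$ with
$$g(z)\le f(z)+\frac{U(z)}{d-1}\quad\text{for every element } z.\tag{1}$$
Here $U(z)$ is the largest load under $f$ of a node upstream of $z$ in the support of $f$, or 0 if there is none. The theorem also allows each node its own degree bound.

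Theorem 4.3 of [6] has the similar form $f(v)+\frac U{d-1}$, but it differs from (1) in two respects. First, $U$ there is the maximum load in the whole network. Second, $f$ there is a modified flow on a contracted graph, and, as noted in [6], the loads of contracted nodes may rise during the modification. For example, let a unit demand at $s$ be split evenly over $k$ paths $s\to v_i\to w$. The nodes $v_i$ are all contracted, and that analysis allows one of them to receive the whole unit. Inequality (1) limits each to $\frac1k+\frac1{d-1}$.

Some restriction on capacities is necessary even if we compare with the best $d$-furcated flow. With unrestricted capacities and fixed $d\ge2$, there is no constant factor approximation unless P=NP (Theorem 6.1).

### 1.2 Overview of the Algorithm

The algorithm of [6] first simplifies the flow and then passes surplus down a layered structure. This is safe when all nodes can absorb the same surplus. Our algorithm keeps a valid flow on the original network throughout, and it increases the flow only on *singular* arcs, upstream of which nothing merges. Singular arcs, and the alternating cycles used to increase them, come from the unsplittable flow algorithm of Dinitz, Garg and Goemans [5]. (See [4] for a recent adaptation of that algorithm to transshipments.) That algorithm does not control outdegrees, because many demands may pass through a node and leave on different arcs.

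To control outdegrees we give each node $v$ a *quota* $\alpha(v)$. Once the inflow of $v$ is settled, we fix an arc out of $v$ only if it carries a full quota or is the last one left. The difficulty is that we cannot always wait for the inflow to be settled, since an outgoing arc may become too heavy first.

The new ingredient is a rule for *bypassing* $v$ at that moment. We attach the one unsettled incoming stream of $v$ to the heavy arc, so that all later changes in the stream pass straight through. This uses one outgoing arc, and we show that it also accounts for one full quota of the budget of $v$.

## 2. THE ALGORITHM: LINKS AND THEIR REMOVAL

Let $f$ be a single-sink flow with acyclic support, and let $d_v\ge1$ be an integer for each $v\ne t$. Discard all elements of load zero, so that $G$ is acyclic. In topological order, define the *allowance* $e(v)$ and the *quota* $\alpha(v)$ of each node $v\neq t$ by
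$$e(v)=\max_{(u,v)\in A}\alpha(u),\qquad \alpha(v)=\max\Big\{e(v),\ \frac{f(v)+e(v)}{d_v}\Big\},\tag{2}$$
where an empty maximum is 0. The allowance of an arc is $e(v,w)=\alpha(v)$. All quotas are positive, and
$$\alpha(u)\le e(z)\ \text{ if $z$ is downstream of $u$},\qquad e(v)\le\alpha(v),\tag{3}$$
$$f(v)+e(v)\le d_v\,\alpha(v).\tag{4}$$

The algorithm maintains a vector $\varphi:A\to\mathbb R_{\ge0}$ of *fixed flow* and a set of arc-disjoint directed paths of $G$, called *links*. Each link $\ell$ has a *value* $x(\ell)\ge0$. The *current flow* $g$ is given by $g(a)=\varphi(a)+x(\ell)$ if the arc $a$ lies on a link $\ell$, and by $g(a)=\varphi(a)$ otherwise. Initially $\varphi=0$ and every arc $a$ is a link of value $f(a)$.

Regard each link as a single arc from its first node (its *tail*) to its last node (its *head*). This gives an acyclic multigraph $H$ on $V$. Let $b(v)$ be the total value of the out-links of $v$ in $H$ minus the total value of its in-links. Initially $b(v)=r_v$ for $v\ne t$. We maintain the following.

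**Invariant.** *The vector $g$ is a flow for the given demands, and $b(v)\ge0$ for all $v\ne t$.*

A *source* is a node of indegree zero in $H$. A node $v$ is *singular* if $v$, and every node with a directed path to $v$ in $H$, has indegree at most one in $H$. A link is *singular* if its tail is. A singular link $\ell$ is the last link of a unique directed path of $H$ that starts at a source. We call this path the *chain* of $\ell$. Finally, the *slack* of a link $\ell$ with tail $v$ is
$$s(\ell)=\alpha(v)-x(\ell).$$
Slacks may be negative.

There are three *removal operations*. The algorithm always performs the first one that applies.

- **Deletion.** If a link has value zero, remove it.

- **Fixing at $v$.** Let $\ell$ be an out-link of a source $v$. Suppose that $s(\ell)\le0$, or that $\ell$ is the only out-link of $v$. Add $x(\ell)$ to $\varphi$ on every arc of $\ell$, and remove $\ell$.

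- **Bypass at $v$.** Let $v$ be a singular node with in-link $\ell^-$. Suppose that some out-link $\ell^+$ of $v$ has $s(\ell^+)\le s(\ell^-)$. Add $x(\ell^+)-x(\ell^-)$ to $\varphi$ on every arc of $\ell^+$. Replace $\ell^-$ and $\ell^+$ by their concatenation, and give it the value $x(\ell^-)$.

The concatenation is a path because $G$ is acyclic. It has the same tail, value and slack as $\ell^-$.

**LEMMA 2.1.** *Each removal operation reduces the number of links by one, leaves $g$ unchanged, keeps $\varphi\ge0$, and preserves the invariant.*

PROOF. This is clear for a deletion. After a fixing at $v$, the node $v$ is still a source, so $b(v)\ge0$. The only other change in $b$ is an increase at the head of $\ell$.

Consider a bypass at $v$, and let $u$ be the tail of $\ell^-$. The bypass condition and (3) give
$$x(\ell^+)-x(\ell^-)\ge\alpha(v)-\alpha(u)\ge0.$$
So $\varphi$ does not decrease, and neither does $b$ at the head of $\ell^+$. The value $b(u)$ is unchanged, and $v$ becomes a source, so $b(v)\ge0$. In both operations, the amount added to $\varphi$ on an arc equals the link value lost there. □

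No removal operation increases an indegree in $H$, or makes one node newly reachable from another. This gives our first observation.

**OBSERVATION 2.2.** *Sources remain sources, and singular nodes remain singular. In particular, there is at most one bypass at each node.*

Say that a link *carries* an arc if it contains that arc, and *carries* a node $v\ne t$ if it contains an arc entering $v$. For any element $z$, the load $g(z)$ is the total value of the links carrying $z$, plus a term that depends only on $\varphi$ and the demands.

The number of links carrying an element never increases. Moreover, $v$ first becomes an interior node of a link through a bypass at $v$, and at that time exactly one link carries $v$. Hence:

**OBSERVATION 2.3.** *If two or more links carry $z$, then $z$ is a node, and these links are exactly its in-links in $H$.*

## 3. THE ALGORITHM: ALTERNATING CYCLES

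Call a state *stuck* if some link remains but no removal operation applies. In a stuck state:

(a) every link has positive value;

(b) no source has exactly one out-link;

(c) along every chain, the slacks are positive and strictly increasing.

We then change the values along a cycle, which we find by the walk of [5].

**LEMMA 3.1.** *In a stuck state, the underlying undirected multigraph of $H$ has a cycle that can be traversed so that every link used forwards is singular.*

PROOF. By (a) and the invariant, every node $v\ne t$ with an in-link has an out-link. As $H$ is acyclic, every link therefore lies on a directed path to $t$. If $t$ were singular, the links would form a single directed path, contradicting (b). So $t$ is not singular.

Start a walk by leaving $t$ backwards along an in-link, and continue by the following rules.

1. Suppose we reach $v$ backwards. If $v$ has an in-link, leave backwards along it. Otherwise $v$ is a source, and we leave forwards along a different out-link, which exists by (b).
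2. Suppose we reach $v$ forwards. If $v$ has another in-link, leave backwards along it. Otherwise leave forwards along an out-link.

We check by induction that the walk can always continue and that all its forward links are singular. A forward link chosen by rule 1 leaves a source, so it is singular. When rule 2 asks for a forward link, the only in-link of $v$ is singular, so $v$ is singular. Hence $v\ne t$, so $v$ has an out-link, and this link is singular.

The walk never uses the same link twice in succession. The first repeated node therefore closes the required cycle. □

The last operation of the algorithm is the following.

- **Augmentation.** In a stuck state, take the cycle of Lemma 3.1. Add $\epsilon$ to the values of its forward links, and subtract $\epsilon$ from the values of its backward links. Choose $\epsilon$ as large as possible subject to two conditions: all values remain nonnegative, and the slacks along every chain remain nonnegative and nondecreasing.

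**LEMMA 3.2.** *Augmentation preserves the invariant. The algorithm removes all links within $2|A|$ operations and runs in polynomial time.*

PROOF. We have $\epsilon>0$ by (a) and (c). The cycle has a backward link because $H$ is acyclic, so $\epsilon$ is finite. The change in $x$ is a circulation in $H$, so $b$ is unchanged and the change in $g$ is a circulation in $G$. As $\varphi$ and $x$ remain nonnegative, $g$ remains a flow.

By the choice of $\epsilon$, afterwards some link has value zero, or the first link of some chain has slack zero, or two consecutive links of some chain have equal slack. In each case a removal operation applies. There are exactly $|A|$ removal operations, and hence at most $|A|$ augmentations.

Each operation needs $O(|V|+|A|)$ arithmetic steps. Each $\epsilon$ is a value, a slack or a difference of two slacks, divided by 1 or 2. So all numbers keep polynomial size. □

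Augmentation does not change the set of links, so Observations 2.2 and 2.3 hold throughout the algorithm.

## 4. THE ANALYSIS: LOADS AND OUTDEGREES

### 4.1 Loads

Call an element $z$ *exposed* if no link carries it, or if exactly one link carries it and that link is singular. We define the *reserve* $R(z)$ of an exposed element as follows. If no link carries $z$, then $R(z)=0$. If $\ell$ carries $z$, then
$$R(z)=\max\big(\{0\}\cup\{s(\ell'):\ell'\text{ lies on the chain of }\ell\}\big).$$
We show that a load cannot grow before the element is exposed, and that afterwards the reserve pays for all growth.

**LEMMA 4.1.** *An operation performed while $z$ is not exposed does not increase $g(z)$.*

PROOF. Only augmentations change $g$, and they increase only singular links. If exactly one link carries $z$, then it is not singular and we are done.

Otherwise, by Observation 2.3, $z$ is a node of indegree at least two in $H$, and it is carried exactly by its in-links. So $z$ is not singular, and none of its out-links increases. Since $b(z)$ is unchanged, the total value of its in-links does not increase. □

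**LEMMA 4.2.** *Once $z$ is exposed, it remains exposed, and $g(z)+R(z)$ never increases.*

PROOF. If no link carries $z$, then none ever will, and $g(z)$ and $R(z)$ stay constant. So suppose that $z$ is carried by a singular link $\ell$ with chain $Q$.

Both before and after an augmentation, the slacks along $Q$ are nonnegative and nondecreasing. At both times, therefore, $R(z)=s(\ell)$. A change in $x(\ell)$ changes $g(z)$ and $s(\ell)$ by opposite amounts, so $g(z)+R(z)$ is unchanged.

A removal operation leaves $g(z)$ unchanged. If it deletes or fixes $\ell$, the reserve becomes zero. Otherwise $z$ is still carried by exactly one link. The tail of that link was already singular, so $z$ remains exposed. Its new chain is obtained from $Q$ as follows.

- If another link of $Q$ is deleted or fixed, the new chain is a final segment of $Q$.
- If a bypass has $\ell^+$ on $Q$, then $\ell^-$ precedes $\ell^+$ on $Q$. The two are replaced by one link of slack $s(\ell^-)$.
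- If a bypass has $\ell^-=\ell$, the last link of $Q$ is replaced by a link of equal slack.
- If a bypass at $v$ has $\ell^-\neq\ell$ on $Q$ and $\ell^+$ off $Q$, the new chain is the final segment of $Q$ starting at $v$.
- In all other cases the chain is unchanged.

Every slack on the new chain thus occurred on $Q$, so $R(z)$ does not increase. □

**COROLLARY 4.3.** *At all times, $g(z)\le f(z)+e(z)$. Whenever $z$ is exposed, $g(z)+R(z)\le f(z)+e(z)$.*

PROOF. By Lemma 4.1, we have $g(z)\le f(z)$ up to and including the first state in which $z$ is exposed. In that state, consider any link on the chain defining $R(z)$. Its tail $u$ is upstream of $z$, so by (3) its slack is at most $\alpha(u)\le e(z)$. Hence $R(z)\le e(z)$ in that state. Now apply Lemma 4.2 and the inequality $R(z)\ge0$. □

### 4.2 Outdegrees

**LEMMA 4.4.** *The final flow uses at most $d_v$ arcs out of each node $v\neq t$.*

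PROOF. Let $a$ be an arc leaving $v$. Initially $a$ is the first arc of a link, and $\varphi(a)=0$. A bypass at the head of this link preserves both facts. So they hold until the link is deleted, is fixed at $v$, or serves as $\ell^+$ in a bypass at $v$. If it is deleted, then the final load of $a$ is zero. The number of arcs used at $v$ is therefore at most the number of fixings at $v$ plus the number of bypasses at $v$.

Let $B$ be the total value of the out-links of $v$ in the first state in which $v$ is a source. From then on this total equals $b(v)$, and it changes only through fixings at $v$. Each fixing reduces it by a positive amount, because deletions have priority. Each fixing except possibly the last reduces it by at least $\alpha(v)$, because a link of positive slack is fixed only when $v$ has no other out-link. So there are at most $\lceil B/\alpha(v)\rceil$ fixings at $v$.

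The out-links of $v$ begin with distinct arcs, so their total value is always at most $g(v)$. There are two cases.

(i) *There is no bypass at $v$.* By Corollary 4.3 and (4), we have $B\le f(v)+e(v)\le d_v\alpha(v)$. So there are at most $d_v$ fixings.

(ii) *There is a bypass at $v$.* It is unique, and it is the operation that makes $v$ a source. Consider the state just before it. The out-links of $v$ have total value $B+x(\ell^+)$, so
$$g(v)\ge B+x(\ell^+).$$
The only link carrying $v$ is the singular link $\ell^-$. Thus $v$ is exposed, and
$$R(v)\ge s(\ell^-)\ge s(\ell^+)=\alpha(v)-x(\ell^+).$$
Adding these inequalities, and using Corollary 4.3 and (4), we obtain
$$B+\alpha(v)\le g(v)+R(v)\le f(v)+e(v)\le d_v\alpha(v).$$
So there are at most $d_v-1$ fixings in addition to the bypass. □

Lemma 3.2, Corollary 4.3 and Lemma 4.4 together prove our main theorem.

**THEOREM 4.5.** *Let $f$ be a single-sink flow with acyclic support, let $d_v\ge1$ be integers, and define allowances on the support of $f$ as in Section 2. In polynomial time one can find a flow $g$ for the same demands, with support inside that of $f$, such that*

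*(i) each node $v\ne t$ sends flow on at most $d_v$ arcs, and*

*(ii) $g(z)\le f(z)+e(z)$ for every element $z$ of the support of $f$.* □

**COROLLARY 4.6.** *If $d_v=d\ge2$ for all $v$, then $g$ is $d$-furcated and satisfies (1).*

PROOF. Let $W(v)=\max\{f(v),U(v)\}$. We show in topological order that $e(v)\le\frac{U(v)}{d-1}$ and $\alpha(v)\le\frac{W(v)}{d-1}$. The first bound holds because $W(u)\le U(v)$ for every arc $(u,v)$ of the support. The second then follows from (2), since
$$\frac{f(v)+e(v)}d\le\frac1d\Big(W(v)+\frac{W(v)}{d-1}\Big)=\frac{W(v)}{d-1}.$$
For an arc $(v,w)$ of the support, we have $e(v,w)=\alpha(v)$ and $U(v,w)=W(v)$. □

### 4.3 Capacities and Multiple Sinks

Suppose that $d\ge2$, or that $d=1$ and $\rho<1$. Put
$$\sigma=\min\{1,\rho\},\qquad\beta=\frac{\rho}{d-\sigma}.$$

**THEOREM 4.7.** *Let $d\ge2$ and $\rho>0$, or let $d=1$ and $0<\rho<1$. Take a network with $q$ sinks and drop at most $\rho$. Given a fractional routing of congestion $C$, one can find in polynomial time a $d$-furcated routing of congestion at most $(1+q\beta)C$.*

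PROOF. Scale the demands so that $C=1$, and cancel directed cycles in each flow $f_j$. Fix one of these flows, call it $f$, and apply Theorem 4.5 with $d_v=d$ for all $v$. We claim that $e(z)\le\beta c(z)$ for every element $z$ of the support.

Let $\mu(v)\in(0,\infty]$ be the least capacity of an element downstream of $v$ in the support of $f$. Then $f(v)\le c(v)\le\rho\mu(v)$. We show in topological order that $\alpha(v)\le\beta\mu(v)$. Every in-neighbour $u$ of $v$ in the support has $\mu(u)\le\min\{c(v),\mu(v)\}$. So by induction,
$$e(v)\le\beta\min\{c(v),\mu(v)\}\le\beta\sigma\mu(v).\tag{5}$$
Since $\rho+\beta\sigma=\beta d$, it follows that
$$\frac{f(v)+e(v)}d\le\frac{\rho+\beta\sigma}{d}\,\mu(v)=\beta\mu(v).$$
Both terms defining $\alpha(v)$ are thus at most $\beta\mu(v)$, which completes the induction. The claim for nodes follows from (5). For arcs, we have $e(v,w)=\alpha(v)\le\beta\mu(v)\le\beta c(v,w)$.

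Round each $f_j$ to a flow $g_j$ in this way. Then every element $z$ satisfies
$$\sum_j g_j(z)\le\sum_j f_j(z)+q\beta c(z)\le(1+q\beta)c(z).\qquad\square$$

An optimal fractional routing can be found by linear programming. Under the same hypotheses, the theorem therefore gives a factor $1+q\beta$ approximation algorithm for minimum congestion $d$-furcated routing.

## 5. A MATCHING LOWER BOUND

The construction has two parts. The first is the tree of [6], with capacities that depend on the level. The second is a system of nested paths that brings the overloads for all sinks to one node. This nesting is in the spirit of the directed congestion examples of Leighton, Rao and Srinivasan [9].

**THEOREM 5.1.** *Suppose that $d\ge2$, $\rho\ge1$ and $q\ge1$, or that $d\ge1$, $0<\rho<1$ and $q=1$. For every $\epsilon>0$ there is a network with $q$ sinks, uncapacitated arcs and drop at most $\rho$ that has a fractional routing of congestion 1, but in which every $d$-furcated routing has congestion at least $1+q\beta-\epsilon$.*

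PROOF. Take large integers $h$ and $k$, with $k\ge q\rho$, and put $K=k^h$.

*The trees.* Let $T$ be a complete $k$-ary out-tree with levels $1,\dots,h$. Give each node of level $h$ a further $k$ outgoing *exit arcs*, and number all the exit arcs $1,\dots,K$. A node of level $i$ has capacity $c_i=\rho\sigma^{h-i}$ and demand $c_i-c_{i-1}/k$, where $c_0=0$. This demand is at least $(1-\frac1k)c_i$. If every node splits its load evenly, then every node is exactly full and each exit arc carries $\rho/k$.

In a $d$-furcated flow, start at the root and repeatedly follow a heaviest outgoing arc. Let $y_i$ be the load of the arc taken out of level $i$, and let $y_0=0$. Then $y_i\ge\frac1d\big(y_{i-1}+(1-\frac1k)c_i\big)$. So some exit arc carries at least
$$p=\Big(1-\frac1k\Big)\frac\rho d\sum_{i=0}^{h-1}\Big(\frac\sigma d\Big)^i.$$
Call such an exit arc *heavy*. Note that $p\to\beta$ as $h,k\to\infty$.

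*The network.* We use words over the alphabet $\{1,\dots,K\}$. For each word $w$ of length $q$, create a node $v_w$ of capacity 1, with demand $1-q\rho/k$ for the sink $t_q$. For each letter, join the nodes whose words begin with that letter into a directed path, in lexicographic order.

For a word $w$ of length $j\in\{1,\dots,q\}$, the nodes whose words have prefix $w$ form a subpath $I_w$. Add an arc from the last node of $I_w$ to $t_j$.

For each word $w$ of length $j\in\{0,\dots,q-1\}$, add a copy $T_w$ of $T$ whose demands are for the sink $t_{j+1}$. Its $i$th exit arc enters the first node of $I_{wi}$.

If $\rho\ge1$, then all capacities are 1 or $\rho$. If $\rho<1$, then $q=1$, so each subpath is a single node, and capacity grows by the factor $1/\rho$ along every arc between non-sink nodes. In both cases the drop is at most $\rho$.

*The fractional routing.* Split evenly in every tree. Send the flow of each exit arc along the subpath it enters, and then to its sink. Send the demand of $v_w$ directly to $t_q$. Each $v_w$ receives $\rho/k$ for each of the $q$ nonempty prefixes of $w$, so its load is exactly 1.

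*The $d$-furcated routings.* Let $w$ have length $j$. Only the last node of $I_w$ has an arc to $t_j$. Hence all flow for $t_j$ that enters the first node of $I_w$ passes through every node of $I_w$.

Now choose letters $w_1,\dots,w_q$ in turn, letting $w_j$ be the number of a heavy exit arc of $T_{w_1\cdots w_{j-1}}$. The node $v_{w_1\cdots w_q}$ receives at least $p$ units for each of the $q$ sinks. Its load is therefore at least $1-q\rho/k+qp$, which tends to $1+q\beta$. □

Theorems 4.7 and 5.1 together give the two formulas for $\gamma$ in Section 1.1.

## 6. A HARDNESS RESULT

Theorem 5.1 shows that the fractional optimum is a weak bound when the drop is large. We now show that the optimisation problem itself becomes hard. This holds even under the *no-bottleneck assumption*, which says that no demand exceeds the least capacity. The proof adapts the self-improvement method of Karger, Motwani and Ramkumar [8]. Chandrasekaran et al. [1] used that method to prove the analogous statement for maximum binary trees in acyclic digraphs.

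**THEOREM 6.1.** *Fix $d\ge2$. Minimum congestion $d$-furcated flow with arbitrary node capacities has no polynomial time constant factor approximation unless P=NP. For $0<\epsilon<1$, it has no polynomial time $2^{\log^{1-\epsilon}n}$-approximation on $n$-node networks unless NP has quasi-polynomial time algorithms. Both statements hold for acyclic single-sink networks with two capacity values, under the no-bottleneck assumption.*

PROOF. Take a 3SAT formula with $m$ clauses, each containing exactly three literals. By Håstad's theorem [7], it is NP-hard to distinguish satisfiable formulas from those in which at most $8m/9$ clauses can be satisfied. Let the $i$th variable occur $m_i$ times, so that $\sum_i m_i=3m$.

A *fan* from a node $u$ to a set $Z$ is an out-tree with root $u$, leaf set $Z$, new internal nodes, and outdegrees at most two. (It has no arcs if $Z$ is empty.) Build an acyclic graph $D$ as follows.

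- There is a node for each clause, and a *selector* node for each variable.
- A root has a fan to the selectors.
- The $i$th selector has arcs to two literal nodes and to $d-1$ dummy nodes of its own.
- Each literal node has a fan to the clauses containing that literal.
- Each dummy node of the $i$th selector has a fan to $m_i$ new private nodes.

The *terminals* are the clause nodes and the private nodes. There are $N=(3d-2)m$ of them. Let $\mathrm{val}(D)$ be the largest number of terminals reachable from the root in a subgraph with outdegrees at most $d$.

Only selectors have outdegree above $d$. So an optimal subgraph may be taken to omit one arc at each selector and nothing else. If the omitted arc at the $i$th selector leads to a dummy node, restore it and omit a literal arc instead. This gains $m_i$ terminals and loses at most $m_i$. Hence $\mathrm{val}(D)$ equals $3m(d-1)$ plus the maximum number of satisfiable clauses. It is $N$ in the satisfiable case. In the other case it is at most $(1-\eta)N$, where $\eta=\frac1{9(3d-2)}$.

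Let $D_1=D$. Obtain $D_{j+1}$ by identifying each terminal of $D_j$ with the root of a new copy of $D$. The terminals of $D_{j+1}$ are those of the new copies. Each copy can be entered only through its root, so $\mathrm{val}(D_j)=\mathrm{val}(D)^j$.

Give each of the $N^j$ terminals of $D_j$ capacity 1 and an arc to the sink. Give all other nodes of $D_j$ capacity $N^j$. Finally, add $N^j$ nodes of demand 1 and capacity 1, each with an arc to the root. There are no other demands.

In the satisfiable case, an arborescence with outdegrees at most $d$ reaches every terminal. Sending one unit to each terminal gives congestion 1. In the other case, a $d$-furcated flow uses at most $(1-\eta)^jN^j$ terminals, so its congestion is at least $(1-\eta)^{-j}\ge2^{\eta j}$.

If $D$ has $M$ nodes, then the network has $n\le2M^j+1$ nodes. Taking $j$ to be a large constant proves the first statement. For the second, take $j=\lceil(\log M)^{1/\epsilon}\rceil$. Then $n$ is quasi-polynomial in $M$, and $\log^{1-\epsilon}n=O(j^{1-\epsilon^2})=o(j)$. □

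## 7. UNSPLITTABLE FLOWS

A flow is *unsplittable* if each demand follows a single path. Let $r_{\max}$ be the largest demand. Dinitz, Garg and Goemans [5] showed that any single-sink flow can be made unsplittable in polynomial time, adding at most $r_{\max}$ to each arc. As in [6], this step can follow the degree reduction. We obtain a version of Theorem 7.1 of [6] that bounds each node and arc separately.

**THEOREM 7.1.** *Let $d\ge2$, and let $f$ be a single-sink flow with acyclic support. In polynomial time one can find an unsplittable $d$-furcated flow in which each element $z$ has load at most $f(z)+\frac{U(z)}{d-1}+r_{\max}$.*

PROOF. Take the flow $g$ of Corollary 4.6 and restrict the network to its support. Split each non-sink node $v$ into an arc $(v',v'')$, where $v'$ receives the demand and incoming arcs of $v$, and $v''$ receives its outgoing arcs. Node loads are now arc loads, and we apply the theorem of [5]. The result uses only arcs in the support of $g$, so it is $d$-furcated. □

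For example, suppose that a monotone single-sink network satisfies the no-bottleneck assumption and has a fractional flow of congestion 1. Then it has an unsplittable bifurcated flow of congestion at most 3.

## 8. CONCLUSION

The worst-case congestion gap of $d$-furcated flows depends on capacities through their largest drop along a path. For $d\ge2$ and $\rho\ge1$, each sink adds exactly $\frac\rho{d-1}$ to the gap.

Several questions remain. For $\rho<1$ and $q\ge2$, we have proved only the upper bound $1+q\beta$. The networks of Theorem 5.1 have size exponential in $q$, so they do not determine the gap as a joint function of $q$ and $n$. Finally, Theorem 6.1 leaves room for an approximation ratio that grows more slowly than $\rho$. Such an algorithm would need a stronger lower bound than the fractional optimum.
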